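# Smooth Robust Tensor Completion with a Small Total Variation Weight: Logarithmic Growth of the Background Error, and a Gain from Discarding Pixels

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth robust tensor completion (SRTC) splits a partially observed video into a low-rank background and a foreground penalized by total variation with weight $\lambda$. Its existing analysis concerns the convergence of an algorithm and leaves the accuracy of the background open. This paper shows that even exact minimizers can lose an unbounded factor against pixelwise averaging.

Consider $T$ frames of a static $n\times n$ scene in Gaussian noise of variance $\sigma^2$. Assume that $\lambda/\sigma$ and the missing ratio are below a small absolute constant, and that $T$ exceeds a constant depending only on $\lambda/\sigma$. If the background is constrained to be static, then with probability at least $0.9$ every minimizer has mean squared error at least $c\sigma^2\log n/T$, even after the best constant offset is removed. This order is exact when $T\ge C\log n$. With probability at least $0.8$, a lower bound of the same order holds for all global minimizers of the nonconvex Tucker model on a family of fully observed, high-contrast scenes. Finally, for suitable $n$ and $T$, keeping only a sparse lattice of the observations lowers the error of the static model by a factor of order at least $(\log n)^{1/4}$. The main proof is a Mermin–Wagner argument carried out in the space of data.

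**Keywords:** Robust Tensor Completion, Total Variation, Background Recovery, Lower Bounds, Delocalization.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $n,\ T,\ N=n^2T$ | Frame width, number of frames, number of entries |
| $\Omega,\ q$ | Observed set and missing ratio |
| $\xi,\ \sigma$ | Noise and its standard deviation |
| $D,\ \lambda,\ \mu=\lambda/2$ | Difference operator, total variation weight, half weight |
| $L_0,\ \mathbb L$ | True background and class of admissible backgrounds |
| $H=L-L_0,\ S,\ r$ | Background error, foreground, residual |
| $\mathcal M(\xi)$ | Set of minimizing pairs $(H,S)$ |

## 1. Introduction

Recovering the background of a video is usually the first step in detecting the objects that move in it. Shen, Xie and Kong (2022) proposed the SRTC model for videos with missing pixels. It describes the background by a Tucker tensor of temporal rank one, which is meant to keep the background static, and it penalizes the foreground by its total variation (TV) alone. They study the convergence of an alternating algorithm, tenPAM, to a critical point, and they report accurate backgrounds in experiments. In their Table 1, the peak signal-to-noise ratio of SRTC even rises slightly on all three videos as the missing ratio goes from 10% to 50%.

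A natural improvement of that work would be a recovery guarantee. The simplest test is a static scene with noise and no moving object. With all pixels observed, the temporal mean and the temporal median have mean squared error of order $\sigma^2/T$ at every resolution.

This paper shows that SRTC has no such guarantee when $\lambda/\sigma$ is small. Informally, the foreground then absorbs most of the noise, and the background is determined only through its spatial differences, by a rule resembling a median. A median of gradient fields need not be a gradient field. The discrepancy acts like noise on the edges of the pixel grid, and integrating such noise in two dimensions costs a logarithm.

The first three results below assume that $\lambda/\sigma$ and $q$ are below a small absolute constant and that $T$ exceeds a constant depending only on $\lambda/\sigma$.

- **Delocalization.** In the static model, with probability close to one, the background errors at two pixels at distance $R$ differ by at least a constant times $\sigma\sqrt{\log R/T}$, for all minimizers at once (Theorem 10).
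- **Exact order.** The mean squared error of the static model is at least of order $\sigma^2\log n/T$, so it diverges with $n$ at fixed $T$. A matching upper bound holds for $T\ge C\log n$ (Theorem 11).
- **The Tucker model.** The lower bound extends to the global minimizers of SRTC with the ranks used by Shen et al., for fully observed scenes consisting of a high-contrast patch and a flat region (Theorem 12).
- **Discarding pixels.** For suitable $n$ and $T$, a lattice mask of density about $(\log n)^{-3/4}$ gives the static model error $O(\sigma^2(\log n)^{3/4}/T)$ (Theorem 13). For small $\lambda/\sigma$, less data is therefore better by an unbounded factor.

Section 2 gives notation and earlier work, and Section 3 formulates the problem. Section 4 proves delocalization. Section 5 derives the three results on mean squared error, and Section 6 concludes.

## 2. Notation and Research Background

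### 2.1 Notation and Gaussian Basics

*Pixels* are points $x\in(\mathbb Z/n\mathbb Z)^2$, and *sites* are pairs $z=(x,t)$ with $t\in\mathbb Z/T\mathbb Z$. An *edge* joins two adjacent sites, and a *link* joins two adjacent pixels. The sup-distance between pixels is $|x-x'|$, and $Q_R(x)$ is the square of radius $R$ about $x$. The norm $\|\cdot\|$ is Euclidean.

For an oriented edge $e=(z,z')$, put $(DS)_e=S(z)-S(z')$. Then $\|DS\|_1$ is the periodic anisotropic TV used in SRTC. A vector $y$ on the edges is regarded as a flow, with net outflow $(D^\top y)(z)$ at $z$. For a link $\ell=(x,x')$, put $\nabla_\ell h=h(x)-h(x')$.

Two standard facts about a standard Gaussian vector $\xi$ are used.

**(G1)** (Ledoux, 2001.) If $\mathbb P(G)\ge1/2$, then $\mathbb P(\operatorname{dist}(\xi,G)\ge s)\le e^{-s^2/2}$. An odd $A$-Lipschitz function $f$ satisfies $\mathbb Ef^2\le A^2$ and $\mathbb P(|f|\ge s)\le2e^{-s^2/(2A^2)}$.

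**(G2)** (Stein's identities; see Bellec and Zhang, 2021.) Let $V$ be a Lipschitz vector field with Jacobian $V'$, and put $Y=\langle V,\xi\rangle-\operatorname{tr}V'$. For every Lipschitz function $g$,
$$\mathbb E[gY]=\mathbb E\langle\nabla g,V\rangle,\qquad \mathbb EY^2=\mathbb E\|V\|^2+\mathbb E\operatorname{tr}(V'V').$$

### 2.2 Related Work

#### 2.2.1 Background/Foreground Models

Recovery guarantees are well developed for low-rank plus sparse decompositions (Candès et al., 2011; Agarwal et al., 2012). TV penalties on the foreground appear in Xin et al. (2015), Cao et al. (2016) and Shen et al. (2022). A close relative of the small-$\lambda$ regime is the method of Weiss (2001), which integrates temporal medians of image derivatives.

#### 2.2.2 Estimation on Grids

Risk bounds for TV denoising are given by Hütter and Rigollet (2016), and elementwise errors are studied by Zhang (2026). These works concern the penalized signal itself, whereas the background here is an unpenalized second component.

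Logarithmic error growth in two dimensions is known for estimation from independently perturbed differences (Barooah and Hespanha, 2009). In that setting the data contain no more information. Here the intensities themselves are observed, so the logarithm is created by the estimator.

#### 2.2.3 Delocalization of Random Surfaces

Arguments descending from Mermin and Wagner (1966) show that many two-dimensional random surfaces have logarithmically growing variance. The closest to ours is that of Miłoś and Peled (2015), which adapts a construction of Richthammer (2007). We borrow their idea of a slowly varying shift that is frozen on small exceptional clusters. Their surfaces have explicit Gibbs densities, and Miłoś and Peled control the clusters by reflection positivity.

### 2.3 Research Gap Identification

To our knowledge, no earlier result determines the statistical accuracy of the SRTC background under noise, or shows that it deteriorates with resolution. The random surface results do not apply directly, because the background is a nonunique minimizer with no explicit law. We therefore perturb the data instead of the surface, and we control the clusters by Gaussian concentration of the residual.

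## 3. Problem Formulation

### 3.1 Model

Minimizing the SRTC objective over the unobserved entries of the completed video gives
$$\min_{L\in\mathbb L,\ S}\ \|P_\Omega(F-L-S)\|^2+\lambda\|DS\|_1. \tag{1}$$
Tucker rank $(r_1,r_1,1)$ corresponds to $\mathbb L_{\rm Tuck}=\{b\otimes v:\operatorname{rank}b\le r_1\}$. The *static model* uses $\mathbb L_{\rm stat}=\{b\otimes\mathbf 1:b\in\mathbb R^{n\times n}\}$.

Since TV ignores constants, the error is measured after removing an offset:
$$\operatorname{Err}(L)=\min_{a\in\mathbb R}\frac{\|L-L_0-a\|^2}{N}\ \ge\ \frac1{2n^4T}\sum_t\sum_{x,x'}\big(H(x,t)-H(x',t)\big)^2. \tag{2}$$
Equality holds when $H$ is static.

The next definition covers both $\mathbb L_{\rm stat}$ and certain tangent spaces of $\mathbb L_{\rm Tuck}$.

**Definition 1 (Window).** A linear space $\mathbb L$ has *window* $\Lambda$ if every element of $\mathbb L$ is constant in $t$ at each pixel of $\Lambda$, and $\varphi\otimes\mathbf 1\in\mathbb L$ for every image $\varphi$ supported in $\Lambda$. For $H\in\mathbb L$ and $x\in\Lambda$, write $h(x)=H(x,t)$.

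**Assumption 2.** The video is $F=L_0+\xi$, where $L_0\in\mathbb L$ and the entries of $\xi$ are independent $N(0,\sigma^2)$. Each site is missing with probability $q$, independently of everything else. Moreover,
$$0\le q\le c_0,\qquad 0<\lambda\le c_0\sigma,\qquad T\ge T_*,\qquad n\ge n_0 .$$

Constants with numerical subscripts are absolute. The positive constants $c,C,\kappa,T_*$ depend only on $\lambda/\sigma$, and $c,C$ may change from line to line. In proofs we rescale to $\sigma=1$ and set
$$\tau=10^{-6},\qquad c_0=\tau/100,\qquad\delta=\lambda/4 .$$
These values are not optimized.

### 3.2 Optimality Conditions

**Proposition 3.** *Fix any $\Omega$, any $\lambda>0$, and a linear space $\mathbb L$ containing $L_0$.*

*(a) $\mathcal M(\xi)$ is a nonempty polyhedron, and $\mathcal M(-\xi)=-\mathcal M(\xi)$. All minimizers share the residual $r=P_\Omega(\xi-H-S)$. It is an odd, $1$-Lipschitz function of $\xi$, with $r\perp\mathbb L$ and $\|r\|_\infty\le3\lambda$.*

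*(b) There is a flow $y$ with $\|y\|_\infty\le1$ and $\mu D^\top y=r$. Call any such flow a certificate. For every certificate, $(H,S)\in\mathcal M(\xi)$ if and only if*
$$H\in\mathbb L,\qquad P_\Omega(H+S)=P_\Omega\xi-r,\qquad y_e(DS)_e=|(DS)_e|\ \text{ for all }e. \tag{3}$$

*(c) The map $\xi\mapsto\mathcal M(\xi)$ is Lipschitz in the Hausdorff distance.*

*Proof.* Problem (1) is a convex quadratic program that is bounded below, so it has a minimizer. Let $\mathcal K$ be the set of vectors $\mu D^\top y$, with $\|y\|_\infty\le1$, that are orthogonal to $\mathbb L$ and supported in $\Omega$. The optimality conditions are $r\in\mathcal K$ and $\langle r,S\rangle=\mu\|DS\|_1$. For $r'\in\mathcal K$ they give
$$\langle P_\Omega\xi-r,\ r'-r\rangle=\langle S,r'\rangle-\mu\|DS\|_1\le0 .$$
Thus $r$ is the projection of $P_\Omega\xi$ onto the symmetric convex set $\mathcal K$. Parts (a) and (b) follow, using $\langle r,S\rangle=\mu\langle y,DS\rangle$.

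Finally, $\mathcal M(\xi)$ is the solution set of the linear program that minimizes $\|DS\|_1$ under the first two conditions in (3). Solution sets of solvable linear programs are Lipschitz in the right-hand side (Mangasarian and Shiau, 1987), which proves (c). ∎

Two consequences are used repeatedly. First, if both ends of $e$ are observed, then
$$|(D(\xi-H))_e|>6\lambda\quad\Longrightarrow\quad y_e=\operatorname{sign}(D(\xi-H))_e . \tag{4}$$
Second, let $x,x'$ be window pixels that are each observed at least once. Since $\|DS\|_1$ is constant on $\mathcal M(\xi)$, the difference $h(x)-h(x')$ ranges over a compact interval. By (c), its endpoints are Lipschitz in $\xi$.

## 4. Error Analysis of SRTC Minimizers

Throughout this section, Assumption 2 holds and $\mathbb L$ is a linear space with window $\Lambda$. We first show that the gradient of $h$ is small outside a sparse set. We then build a small perturbation of the data that moves $h$ over long distances.

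For a link $\ell=(x,x')$, let $U(\ell,t)$ consist of $(x,t)$, $(x',t)$ and their ten neighbors. These twelve sites lie over eight pixels, and each site belongs to at most 24 such sets. Only links whose eight pixels lie in $\Lambda$ are considered below.

**Definition 4.** A link $\ell$ is

- *covered* if $U(\ell,t)\subset\Omega$ for at least $T/4$ of the frames $t=3,6,\dots,3\lfloor T/3\rfloor$;
- *regular* if it is covered and, for every pattern $u\in[-1,1]^{12}$, at least $\kappa T$ frames are *$u$-frames*, meaning that $U(\ell,t)\subset\Omega$ and $\|\xi|_{U(\ell,t)}-u\|_\infty\le\delta$;
- *$s$-steep* if some minimizer has $|\nabla_\ell h|>s$;
- *bad* if it is not regular or is $2\tau$-steep;
- *calm* if neither it nor any of its six adjacent links is bad.

The sets $U(\ell,3),U(\ell,6),\dots$ are disjoint. Chernoff's bound and a finite $\delta/2$-net of $[-1,1]^{12}$ therefore give, for a suitable $\kappa$,
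$$\mathbb P(\ell\text{ is not covered})\le e^{-cT},\qquad \mathbb P(\ell\text{ is not regular}\mid\Omega)\le e^{-cT}\ \text{ if $\ell$ is covered}. \tag{5}$$

The first lemma rests on the following deterministic fact.

**Proposition 5.** *Fix $\Omega$, $\xi$, $\xi'$ and a set $A$ of links that are regular for $\xi$. Suppose that for each $\ell\in A$ there are minimizers for $\xi$ and for $\xi'$ with $|\nabla_\ell h'|\le\tau$ and $|\nabla_\ell h-\nabla_\ell h'|\ge\tau$. Then $\|\xi-\xi'\|^2\ge cT|A|$.*

*Proof.* Fix $\ell=(x,x')\in A$. Number the six edges leaving $(x,t)$ so that the first lies over $\ell$. Let $a_j$ and $a_j'$ be the differences of $H$ and $H'$ along edge $j$. They do not depend on $t$.

For $j\ge2$, choose $s_j\in\{-1,0,1\}$ at distance at least $1/2$ from both $a_j$ and $a'_j$. Let $s_1=a_1'\pm\tau/2$. Then all the numbers $|s_j-a_j|$ and $|s_j-a_j'|$ are at least $\tau/2>7\lambda$. Let $u^\pm$ be the pattern that equals $-s_j$ at the $j$-th neighbor of $(x,t)$ and zero elsewhere.

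Consider a $u^\pm$-frame in which $|\xi-\xi'|\le\delta$ on $U(\ell,t)$. The differences of $\xi$ and of $\xi'$ along edge $j$ are within $4\delta=\lambda$ of $s_j$. Hence (4) gives
$$r(x,t)-r'(x,t)=\mu\sum_{j=1}^6\big[\operatorname{sign}(s_j-a_j)-\operatorname{sign}(s_j-a'_j)\big].$$
Passing from $u^+$ to $u^-$ changes $\operatorname{sign}(s_1-a_1')$ and no other sign. For one of the two patterns, the sum is therefore a nonzero even integer.

In each of the at least $\kappa T$ frames with that pattern, either $|\xi-\xi'|>\delta$ somewhere on $U(\ell,t)$, or $|r-r'|\ge\lambda$ at $(x,t)$. Summing over frames and links,
$$\kappa T|A|\delta^2\le24\big(\|\xi-\xi'\|^2+\|r-r'\|^2\big)\le48\|\xi-\xi'\|^2 .\qquad∎$$

**Lemma 6 (Bad links are sparse).** *For every set $A$ of links, $\mathbb P(\text{all links of $A$ are bad})\le e^{-cT|A|}$.*

*Proof.* First fix $\Omega$ and a covered link $\ell$. Let $O_+$ be the set of $\xi$ for which all minimizers have $\nabla_\ell h>0$, and let $O_-=-O_+$. These sets are open and disjoint, so each has probability at most $1/2$. On the complement $Z$ of their union, some minimizer has $\nabla_\ell h=0$.

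For $\xi\in O_+$, a nearest point outside $O_+$ lies on the boundary of $O_+$, and hence in $Z$. The same holds for $O_-$. By (G1),
$$\mathbb P(\operatorname{dist}(\xi,Z)\ge s\mid\Omega)\le2e^{-s^2/2}.$$
If $\ell$ is regular and $\tau$-steep, Proposition 5 gives $\operatorname{dist}(\xi,Z)^2\ge cT$. Together with (5), and for $T_*$ large enough, this yields
$$\mathbb P(\ell\text{ is $\tau$-steep}\mid\Omega)\le1/8. \tag{6}$$

Now suppose that all links of $A$ are bad. There are two cases.

*At least half of them are not regular.* Regularity depends only on the data over eight pixels, and any set of links contains a fixed fraction for which these pixel sets are disjoint. By (5), this case has probability at most $2^{|A|}e^{-cT|A|}$.

*At least half of them are regular and $2\tau$-steep.* Given $\Omega$, let $G$ be the set of $\xi'$ for which at most $|A|/4$ covered links of $A$ are $\tau$-steep. By (6) and Markov's inequality, $\mathbb P(G\mid\Omega)\ge1/2$. For each $\xi'\in G$, at least $|A|/4$ links satisfy the hypothesis of Proposition 5. Thus $\operatorname{dist}(\xi,G)^2\ge cT|A|$, which has probability at most $e^{-cT|A|}$ by (G1).

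Adding the two bounds and increasing $T_*$ proves the lemma. ∎

The second lemma deals with nonuniqueness. It also gives the stability estimate needed for the upper bound.

**Lemma 7 (Calm links).** *If $\ell$ is calm, then all minimizers have the same value of $\nabla_\ell h$. If, for a fixed $\Omega$, it is calm for both $\xi$ and $\xi'$, then*
$$cT(\nabla_\ell h-\nabla_\ell h')^2\le\sum_t\sum_{z\in U(\ell,t)}\big[(\xi-\xi')(z)^2+(r-r')(z)^2\big]. \tag{7}$$

*Proof.* Fix a minimizer and a certificate, and put $a=\nabla_\ell h$. Let $u$ equal $a$ at $(x,t)$, zero at $(x',t)$, and $-1$ at the other ten sites. In a $u$-frame, the differences of $\xi-H$ along the ten outward edges are at least $1-4\tau-2\delta$. By (4), each of these edges carries one unit of flow outward.

Let $\eta$ be the flow from $(x,t)$ to $(x',t)$, and let $g=\xi(x,t)-\xi(x',t)$. Then
$$r(x,t)=\mu(5+\eta),\qquad r(x',t)=\mu(5-\eta),\qquad S(x,t)-S(x',t)=g-a-\lambda\eta .$$
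By (3), $\eta$ is the projection of $(g-a)/\lambda$ onto $[-1,1]$. Since $|g-a|\le2\delta$, we have $|\eta|\le1/2$. Applying (3) to an arbitrary minimizer now gives $S(x,t)=S(x',t)$, and so $\nabla_\ell h=g-\lambda\eta$. This proves uniqueness.

For (7), put $a'=\nabla_\ell h'$, so that $|a-a'|\le4\tau$. It suffices to show that each $u$-frame of $\xi$ contributes at least $c(a-a')^2$. If $|\xi-\xi'|>\delta$ somewhere on $U(\ell,t)$, this is immediate. Otherwise the ten outward flows for $\xi'$ also equal one, and $\eta'$ is the projection of $(g'-a')/\lambda$ onto $[-1,1]$. If $|\eta'|=1$, then $|r-r'|\ge\delta$ at $(x,t)$. If $|\eta'|<1$, then
$$a-a'=(g-g')-2(r-r')(x,t),$$
and the Cauchy–Schwarz inequality applies. ∎

We next identify perturbations that the foreground absorbs exactly. Define
$$d_e(\xi)=\min_{(H,S)\in\mathcal M(\xi)}|(DS)_e|,\qquad \mathcal W(\xi)=\{w:(Dw)_e=0\text{ whenever }d_e(\xi)=0\}.$$
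Each $d_e$ is Lipschitz by Proposition 3(c).

**Proposition 8.** *If $G\in\mathbb L$ and $w\in\mathcal W(\xi)$, then for all sufficiently small $|s|$,*
$$\mathcal M(\xi+sG+sw)=\mathcal M(\xi)+s(G,w).$$

*Proof.* The term $sG$ is absorbed by translating $H$, so assume $G=0$. Fix a certificate $y$. If $d_e>0$, then $y_e=\pm1$ and $y_e(DS)_e\ge d_e$ on $\mathcal M(\xi)$. Take $s$ so small that $|s(Dw)_e|<d_e$ on all such edges. For every $(H,S)\in\mathcal M(\xi)$, the pair $(H,S+sw)$ then satisfies the optimality conditions for $\xi+sw$, with the same $r$ and $y$.

Conversely, let $(H,S+sw)\in\mathcal M(\xi+sw)$. Then $(H,S)$ satisfies (3) for $\xi$, except possibly for the inequalities $y_e(DS)_e\ge0$ on edges with $d_e>0$. Suppose one of them fails, and move along a segment from a point of $\mathcal M(\xi)$ to $(H,S)$. The first point at which one of these quantities vanishes still lies in $\mathcal M(\xi)$. This contradicts $d_e>0$. ∎

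Call an edge *open* if $d_e\le\tau$. Suppose that $Q_{R+1}(x_0)\subset\Lambda$. For a site $z=(x,t)$ over $Q_R(x_0)$, let $\rho(z)$ be the largest value of $|x-x'|$ among sites $(x',t')$ joined to $z$ by an open path over $Q_R(x_0)$.

**Lemma 9 (Open clusters are small).** *For every integer $m\ge1$, $\mathbb P(\rho(z)\ge m)\le2^{-m}$.*

*Proof.* Call an edge *weak* if it has a missing end or $|(D\xi)_e|\le4\tau$. This has probability at most $2q+4\tau/\sqrt\pi\le3\tau$. Edges with disjoint ends are weak independently.

Consider an open edge with observed ends that does not lie over a bad link. It satisfies $|(D\xi)_e|\le\tau+2\tau+6\lambda\le4\tau$. Thus every open edge over $Q_R(x_0)$ is weak or lies over a bad link.

Form an auxiliary graph over $Q_R(x_0)$. It contains the weak edges and, for each bad link $(x,x')$, *jumps* between $(x,t)$ and $(x',t')$ for all $t,t'$. If $\rho(z)\ge m$, this graph contains a shortest path of length $m$ starting at $z$. All sites over a bad link are within two steps of each other, so such a path makes at most two jumps over any one link.

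Prescribe a self-avoiding path with $k$ grid steps and $l$ jumps, at most two per link. At least $k/2$ of its grid steps have disjoint ends. By Lemma 6, the path is present with probability at most
$$\min\{(3\tau)^{k/2},e^{-cTl/2}\}\le(3\tau)^{k/4}e^{-cTl/4}.$$
There are at most 6 choices for a grid step and $4T$ for a jump. Hence
$$\mathbb P(\rho(z)\ge m)\le\big(6(3\tau)^{1/4}+4Te^{-cT/4}\big)^m\le2^{-m}.\qquad∎$$

These lemmas give the main theorem.

**Theorem 10 (Delocalization).** *Let Assumption 2 hold for a linear space $\mathbb L$ whose window contains $Q_{3R}(x_0)$, where $2\le R<n/6$. Let $|x_1-x_0|=R$. Then, for every $\varepsilon>0$,*
$$\mathbb P\Big(\text{some minimizer has }|h(x_0)-h(x_1)|\le\varepsilon\sigma\sqrt{\log R/T}\Big)\le C_0\varepsilon+e^{-cT}.$$

*Proof.* The proof has four parts.

*(i) The perturbation.* Put
$$\varphi(x)=\max\Big\{0,\ 1-\frac{\log(1+|x-x_0|)}{\log(1+R)}\Big\},$$
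and regard $\varphi$ as a static function of sites. Then $\varphi\in\mathbb L$ and $\varphi(x_0)-\varphi(x_1)=1$. For real $\theta$, let $m_\theta(z)$ be the minimum of $\varphi$ on the component of $z$ in the graph $\{e:d_e\le\theta\}$. Define
$$W(z)=\frac1\tau\int_0^\tau m_\theta(z)\,d\theta,\qquad V=\varphi-W,\qquad \omega(z)=\varphi(z)-m_\tau(z).$$
Then $W\in\mathcal W(\xi)$ and $0\le V\le\omega$.

The function $\omega$ vanishes where $\varphi$ does. An open path leaving $Q_R(x_0)$ first meets a site with $\varphi=0$. Hence, for $|x-x_0|<R$,
$$\omega(x,t)\le\frac{\rho(x,t)}{(1+|x-x_0|)\log(1+R)}.$$
Lemma 9 gives $\mathbb E\rho^2\le3$, and therefore
$$\sum_z\mathbb E\,\omega(z)^2\le C_1T/\log R. \tag{8}$$

*(ii) Its Jacobian.* Fix $\Omega$. If every $d_e$ changes by at most $s$, the new minima satisfy $m_{\theta+s}\le m'_\theta\le m_{\theta-s}$. Integrating over $\theta$ gives
$$|W'(z)-W(z)|\le\frac s\tau\big(\varphi(z)-m_{\tau+s}(z)\big). \tag{9}$$
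Thus $W$ is Lipschitz in $\xi$. For small $s$, the right side of (9) equals $s\,\omega(z)/\tau$.

Let $J$ be the Jacobian of $W$. The Lipschitz function $(DW)_e$ vanishes on $\{d_e=0\}$, so its gradient vanishes almost everywhere on that set. Consequently the range of $J$ lies in $\mathcal W=\mathcal W(\xi)$ for almost every $\xi$, and
$$\operatorname{tr}J^2=\operatorname{tr}(J|_{\mathcal W})^2\le\|J|_{\mathcal W}\|_F^2 .$$
For $w\in\mathcal W$ and small $s$, Proposition 8 shows that replacing $\xi$ by $\xi+sw$ changes each $d_e$ by at most $2|s|\|w\|$. By (9), $|(Jw)(z)|\le2\omega(z)\|w\|/\tau$. Summing the squared norms of these coordinate functionals yields
$$\operatorname{tr}J^2\le\frac4{\tau^2}\sum_z\omega(z)^2. \tag{10}$$
In particular, no bound is needed on the response of the minimizers to directions outside $\mathcal W$.

*(iii) Anticoncentration.* Suppose that $\Omega$ observes both $x_0$ and $x_1$ at least once. Let $f(\xi)$ be the maximum of $h(x_0)-h(x_1)$ over $\mathcal M(\xi)$. This function is Lipschitz. By Proposition 8,
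$$f(\xi+sV(\xi))=f(\xi)+s\quad\text{for small }|s|.$$
For $a>0$, let $g$ be the projection of $f$ onto $[-a,a]$. Wherever $g$ is differentiable, we have $|f|\ne a$ and $\langle\nabla g,V\rangle=\mathbf 1\{|f|\le a\}$. By (G2), the Cauchy–Schwarz inequality and (10),
$$\mathbb P(|f|\le a\mid\Omega)=\mathbb E[gY\mid\Omega]\le a\Big((1+4\tau^{-2})\sum_z\mathbb E[\omega(z)^2\mid\Omega]\Big)^{1/2}.$$
Averaging over $\Omega$ and using (8),
$$\mathbb P(x_0,x_1\text{ are observed and }|f|\le a)\le C_0\,a\sqrt{T/\log R}. \tag{11}$$

*(iv) All minimizers.* Suppose that $x_0$ and $x_1$ are joined by calm links in $Q_{2R}(x_0)$. Then both are observed, and by Lemma 7 every minimizer has $h(x_0)-h(x_1)=f$.

Otherwise, the links that are not calm contain a minimal cut between $x_0$ and $x_1$ in this planar square. Its dual is either a lattice cycle around one of the two pixels, or a boundary-to-boundary path that meets $Q_R(x_0)$ and so has at least $R$ links. In both cases, a cut of $m$ links passes within distance $m$ of $x_0$ or $x_1$. There are therefore at most $C_2^m$ candidates.

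Each link of the cut equals or is adjacent to a bad link, and each bad link serves at most seven of them. By Lemma 6, such a cut exists with probability at most
$$\sum_{m\ge1}(7C_2)^me^{-cTm/7}.$$
This is at most $e^{-cT}$ after adjusting $c$ and $T_*$. Combining it with (11) proves the theorem. ∎

## 5. Consequences for Background Recovery

### 5.1 Static Backgrounds

**Theorem 11 (Exact order).** *Let Assumption 2 hold with $\mathbb L=\mathbb L_{\rm stat}$.*

*(i) With probability at least $0.9$, every minimizer has $\operatorname{Err}(L)\ge c_1\sigma^2\log n/T$.*

*(ii) If $T\ge C\log n$, then with probability at least $0.9$ every minimizer has $\operatorname{Err}(L)\le C\sigma^2\log n/T$.*

*Proof.* (i) The window is the whole frame. The pixel pairs at distance between $n/14$ and $n/7$ form a fixed positive fraction of all pairs. Choose an absolute $\varepsilon$, and then $T_*$, so that the bound in Theorem 10 is at most $1/20$. By Markov's inequality, with probability at least $0.9$ the event in that theorem occurs for at most half of these pairs. The remaining pairs give the claim through (2).

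(ii) Let $\mathcal G$ be the event that no link is bad. By Lemma 6, $\mathbb P(\mathcal G)\ge1-2n^2e^{-cT}\ge0.95$. Fix $\Omega$. The corresponding section of $\mathcal G$ is symmetric in $\xi$, and on it $h$ is unique up to a constant. Summing (7) over all links gives
$$cT\|\nabla h-\nabla h'\|^2\le\|\xi-\xi'\|^2$$
for any two points of this section.

Every image $g$ satisfies $(g(x)-g(x'))^2\le C_3\log n\,\|\nabla g\|^2$, by the Cauchy–Schwarz inequality in the Fourier basis. Thus $h(x)-h(x')$ is odd and $\sqrt{C\log n/T}$-Lipschitz on the section. Extend it to all $\xi$ with the same Lipschitz constant, and take the odd part of the extension. By (G1),
$$\mathbb E\big[\mathbf 1_{\mathcal G}(h(x)-h(x'))^2\big]\le C\log n/T .$$
Equality in (2) and Markov's inequality finish the proof. ∎

A single fully observed frame estimates the background with expected error at most $\sigma^2$. For fixed $T\ge T_*$ and large $n$, the static model applied to all $T$ frames is therefore less accurate than one raw frame.

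### 5.2 Tucker Backgrounds

**Theorem 12.** *Let $r_1=\lceil0.8n\rceil$, and let $B=\operatorname{diag}(B_1,0)\in\mathbb R^{n\times n}$, where $B_1$ is any invertible $r_1\times r_1$ matrix. Let Assumption 2 hold with $q=0$, $\mathbb L=\mathbb L_{\rm Tuck}$ and $L_0=\gamma B\otimes\mathbf 1$. If $\gamma$ is large enough in terms of the other parameters, then with probability at least $0.8$ problem (1) has a global minimizer, and every global minimizer satisfies*
$$\operatorname{Err}(L)\ge c_2\sigma^2\log n/T .$$

*Proof.* The set $\mathbb L_{\rm Tuck}$ is a closed cone. Near $B\otimes\mathbf 1$ it is a smooth manifold with tangent space
$$\mathbb T=\{h\otimes\mathbf 1+B\otimes w:\ h\text{ vanishes on the lower right block},\ w\in\mathbb R^T\}.$$
The upper right block is a window for $\mathbb T$, and it contains a square of side at least $n/6$. Apply the proof of Theorem 11(i) to pairs in the central part of this square at distance between $n/200$ and $n/100$. With probability at least $0.9$, every minimizer of
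$$\|\xi-H-S\|^2+\lambda\|DS\|_1,\qquad H\in\mathbb T, \tag{12}$$
has error at least $2c_2\log n/T$. Fix such a $\xi$. Below, $O(1)$ means bounded as $\gamma\to\infty$.

The pair $(L_0,0)$ has objective $\|\xi\|^2$ in (1). Any feasible pair with no larger objective satisfies, for some scalar $a$,
$$S=a+O(1),\qquad L=(\gamma B-a\mathbf 1\mathbf 1^\top)\otimes\mathbf 1+O(1).$$
Consider the leading $(r_1+1)\times(r_1+1)$ submatrix of $\gamma B-a\mathbf 1\mathbf 1^\top$. Subtracting its last row from the other rows, and then its last column from the other columns, turns it into $\operatorname{diag}(\gamma B_1,-a)$. Its smallest singular value is thus at least a fixed positive multiple of $\min\{\gamma,|a|\}$. Every frame of $L$ has rank at most $r_1$, so this singular value is $O(1)$. Hence $a=O(1)$.

It follows that, for large $\gamma$, global minimizers exist and the pairs $(L-L_0,S)$ are uniformly bounded. Let $(H,S)$ be a limit point of such pairs as $\gamma\to\infty$. Since $B\otimes\mathbf 1+(L-L_0)/\gamma$ lies on the manifold, we have $H\in\mathbb T$. Conversely, every element of $\mathbb T$ is a limit of feasible differences $L-L_0$. Therefore $(H,S)$ minimizes (12).

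By continuity of the error, all global minimizers have error at least $c_2\log n/T$ once $\gamma$ is large enough for this $\xi$. Fatou's lemma gives the stated probability. ∎

### 5.3 Discarding Pixels

Let $K$ be an integer with $K^2\mid n$ and $K^3\mid T$. Write pixels as $(i,j)$, and define
$$\Omega_K=\{(i,j,t):t\equiv Ki+K^2j \pmod{K^3}\}.$$
Each pixel is observed $T/K^3$ times. Reducing successively modulo $K$, $K^2$ and $K^3$ shows that distinct observed sites are at sup-distance at least $K$.

**Theorem 13.** *Let $\mathbb L=\mathbb L_{\rm stat}$, $\lambda>0$ and $\Omega=\Omega_K$. Let $F=L_0+\xi$, with $L_0$ static and $\xi$ independent $N(0,\sigma^2)$ noise. Suppose that $T\le n$, $K\ge40$ and $K^4\ge C\log n$. Then, with probability at least $0.9$, every minimizer satisfies*
$$\operatorname{Err}(L)\le C\sigma^2K^3/T .$$

*Proof.* Put $u=r/(3\lambda)$. By Proposition 3, $u$ is supported in $\Omega$, satisfies $|u|\le1$, and sums to zero over time at each pixel. We construct a certificate, that is, a flow with $D^\top y=6u$ and $\|y\|_\infty\le1$, which has $|y_e|<1$ on every edge not touching $\Omega$.

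*(i) Near flow.* Let $k=\lfloor K/40\rfloor$, and let $\beta$ be the uniform distribution on $\{0,\dots,k-1\}^3$. Send one unit from the origin to each neighbor $\pm\mathbf e_i$. From there, send half a unit in each of the directions $\pm\mathbf e_{i+1}$, with indices modulo 3. This reaches the twelve vectors $v$ that have two coordinates $\pm1$ and one coordinate zero.

For each $v$, take the union of a diagonal staircase from $v$ to $10kv$ and the cube $10kv+\{0,\dots,2k-2\}^3$. These twelve connected sets are disjoint, avoid the origin and its neighbors, and lie within distance $12k$ of the origin. Within each set, distribute the half unit along self-avoiding paths according to $\beta*\beta$ translated by $10kv$.

The resulting flow has divergence $6(\mathbf 1_{\{0\}}-\nu)$. Here $\nu=\nu_1*\beta*\beta$, and $\nu_1$ is uniform on the points $10kv$. Translate this flow to each $z\in\Omega$, multiply it by $u(z)$, and add. The translates have disjoint supports. Their sum $y^{\rm near}$ has divergence $6(u-\nu*u)$. It is bounded by $1$ on edges touching $\Omega$ and by $1/2$ elsewhere. Moreover, $\nu*u$ vanishes on $\Omega$.

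*(ii) Far flow.* Put $y^{\rm far}=6D(D^\top D)^\dagger(\nu*u)$. As in Hütter and Rigollet (2016), we estimate the columns of the pseudoinverse spectrally.

The Fourier modes of $u$ with temporal frequency $\zeta_3=0$ vanish. Hence $y_e^{\rm far}=6\langle u,\check\nu*\psi_e\rangle$, where the check denotes reflection, $\hat\psi_e(\zeta)=0$ for $\zeta_3=0$, and $|\hat\psi_e(\zeta)|\le C/|\zeta|$ on $[-\pi,\pi]^3$.

Since $T\le n$, at most $CNs^3$ frequencies have $\zeta_3\ne0$ and $|\zeta|\le s$. Splitting Parseval's sum at $|\zeta|=1/k$ gives
$$\|\check\beta*\psi_e\|^2\le Ck^2\|\beta\|^2+\frac CN\sum_{\zeta_3\ne0,\ |\zeta|\le1/k}|\zeta|^{-2}\le\frac Ck .$$
Jensen's inequality and the separation of $\Omega$ give $\|P_\Omega(\check\beta*g)\|^2\le k^{-3}\|g\|^2$ for every $g$. Therefore $\|P_\Omega(\check\nu*\psi_e)\|^2\le Ck^{-4}$.

So $y_e^{\rm far}$ is an odd, $CK^{-2}$-Lipschitz function of $\xi$. By (G1) and a union bound over at most $3n^3$ edges, $\|y^{\rm far}\|_\infty\le1/10$ with probability at least $0.95$.

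*(iii) The certificate.* Assume this event. At each observed site, $y^{\rm far}$ has zero divergence, so at most $3/10$ units pass through the site. Reroute them through the other 26 sites of the surrounding $3\times3\times3$ cube, and add $y^{\rm near}$. The result has divergence $6u$. It is bounded by $1$ on edges touching $\Omega$ and by $0.5+0.1+0.3<1$ elsewhere.

By (3), the foreground of every minimizer is constant on the connected set of unobserved sites. Moving this constant into the background does not change $\operatorname{Err}$, so assume it is zero.

*(iv) The error.* The objective is now $\sum_{z\in\Omega}[(\xi-H-S)(z)^2+6\lambda|S(z)|]$, which separates over pixels. Let $\chi$ be the projection onto $[-3\lambda,3\lambda]$, and let $m=T/K^3$. Then $h(x)$ solves the Huber equation
$$\sum_{j=1}^m\chi(\xi_j-h(x))=0,$$
where $\xi_1,\dots,\xi_m$ are the noise values observed at $x$.

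Let $Z_x$ be the largest absolute value of a solution. For $0<s\le1$ we have $\mathbb E\chi(\xi_j-s)\le-cs$, so Hoeffding's inequality gives $\mathbb P(Z_x\ge s)\le2e^{-cms^2}$. Also $Z_x\le\max_j|\xi_j|$. Hence
$$\mathbb EZ_x^2\le C/m+(3m)^{1/2}(2e^{-cm})^{1/2}\le C/m .$$
On the event of part (ii), $\operatorname{Err}(L)\le n^{-2}\sum_xZ_x^2$. Markov's inequality completes the proof. ∎

To compare Theorems 11 and 13, fix $\lambda\le c_0\sigma$. Let $n,K,T$ be powers of two, with $n$ large, $K$ the smallest admissible value, and $K^3\le T\le n$. Then $K\asymp(\log n)^{1/4}$. With probability at least $0.8$, the same static model applied to the same video satisfies
$$\operatorname{Err}\ge c_1\sigma^2\frac{\log n}T\ \text{ with all entries},\qquad \operatorname{Err}\le C\sigma^2\frac{(\log n)^{3/4}}T\ \text{ with only the entries in }\Omega_K .$$

## 6. Conclusion

For a small TV weight and a small missing ratio, the static SRTC background has error at least of order $\sigma^2\log n/T$, and this order is exact for $T\ge C\log n$. The lower bound persists for the Tucker model on the fully observed scenes of Theorem 12. These bounds hold for all global minimizers, so solving the model more accurately cannot give the resolution-independent accuracy of pixelwise averaging in this regime. The error is also not monotone in the set of observations.

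The constant $c_0$ is small and $T_*$ is large. The theorems therefore do not cover the parameter values in the experiments of Shen et al. (2022), and we do not claim that they explain the trend in that paper's Table 1. Two questions remain open: the exact range of $(\lambda/\sigma,q)$ in which the background delocalizes, and a matching upper bound when $T$ is much smaller than $\log n$.
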